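\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Cost Bound in Robust Data-Driven Predictive Control of Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Hu and Liu on predictive control from noise-free data: each feasible point of their linear matrix inequalities provides a feedback gain and a cost bound valid for all systems consistent with the data. The proof consists of one matrix product and the Cauchy--Schwarz inequality. The same calculation gives recursive feasibility and the input and output constraints. The accompanying stability statement has to be made precise, because the minimum that defines the controller is never attained. We prove exponential stability, with no added assumption on the plant, when the design variables are kept within fixed and arbitrarily wide bounds. Without such bounds, the state converges if no update worsens the cost bound and the plant has no unobservable eigenvalue on the unit circle. A scalar example shows that the last condition cannot be dropped.
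\end{abstract}

\section{Introduction}

Data-driven control computes a controller from recorded trajectories of a plant whose model is unavailable. Many predictive schemes of this kind \cite{Berberich,Coulson} rest on the fundamental lemma \cite{Willems} and therefore need persistently exciting inputs.

The informativity approach \cite{Informativity} avoids this requirement by designing one controller for all systems that explain the data. Matrix versions of Finsler's lemma \cite{Finsler,QMI} turn such designs into linear matrix inequalities (LMIs). In model-based predictive control, LMIs were used earlier by Kothare, Balakrishnan, and Morari \cite{Kothare} to minimize a quadratic bound on a worst-case cost.

Hu and Liu \cite{HL} combine these two ideas for linear time-invariant (LTI) systems with noise-free data. Their main result, \cite[Theorem 1]{HL}, bounds the cost of every system consistent with the data. Its proof takes a Schur complement, checks the four hypotheses of the matrix Finsler lemma, applies that lemma, and takes two more Schur complements to reach a Lyapunov inequality in the inverse of a design variable. Related schemes are justified in a similar way, by repeated Schur complements together with Finsler's lemma \cite{Nguyen}, the S-procedure \cite{Xie,Wei}, or the dualization lemma \cite{XieIQC}.

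The proof given here uses the LMI in the direction in which it is written. One multiplication turns it into $G\Gamma G^\top\le W$, where $\Gamma$ is a design variable, $W=\diag(\Gamma,I)$, and $G$ maps the state $x$ to the next state and the weighted output and input. With $V(x)=x^\top\Gamma^{-1}x$, the Cauchy--Schwarz inequality reads $xx^\top\le V(x)\Gamma$. Hence
\[
(Gx)(Gx)^\top\le V(x)\,G\Gamma G^\top\le V(x)\,W,
\]
and this says that $V$ decreases by at least the stage cost. No quadratic description of the consistent systems, pseudo-inverse, or kernel condition is needed. The argument also supplies a contraction rate, and a second choice of $W$ gives the output constraint.

The closest earlier argument is the sufficiency part of van Waarde and Camlibel \cite[Theorem 2]{Finsler}. For stabilization without a cost, they take a Schur complement and then remove the data by multiplying with $[I,A,B]$. Our multiplication merges these two steps. Summing the decrease of $V$, the invariant ellipsoid, and the reuse of the previous solution are taken from \cite{Kothare}. Thus the ingredients are classical, and the contribution is the shorter route to the theorem.

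The cost bounds, the constraint guarantees, and recursive feasibility in \cite[Theorems 1--4]{HL} are proved under their original hypotheses. The stability claims in \cite[Theorems 2 and 4]{HL} refer to minimizers that do not exist (Remark \ref{re-min}), and they can fail for arbitrarily accurate approximate minimizers. We therefore prove them in two amended forms. One bounds the design variables and assumes nothing more about the plant. The other allows any updates that do not worsen the cost bound, and excludes unobservable eigenvalues on the unit circle.

Section \ref{sc-form} introduces the system and proves the two lemmas on which the paper rests. Section \ref{sc-problem} recalls the synthesis problem. Sections \ref{sc-unc}, \ref{sc-con}, and \ref{sc-io} treat the unconstrained, constrained, and input-output cases. Section \ref{sc-case} contains the counterexample, and Section \ref{sc-end} sums up.

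\textbf{Notation:} $[M_1;M_2]$ stacks matrices vertically, and $\diag(M_1,M_2)$ is block diagonal. Inequalities between symmetric matrices refer to the semidefinite order. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|z\|_W^2=z^\top Wz$. For a signal $z$, $z_{[a,b]}=[z(a),\dots,z(b)]$.

\section{Problem Formulation}\label{sc-form}

The plant is
\begin{equation}\label{eq-sys}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),
\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $y(k)\in\mathbb R^p$. The following assumption is in force throughout.

\begin{assumption}
The designer knows $n$, $m$, and $p$, but not $A$, $B$, $C$, or $D$.
\end{assumption}

Fix weights $Q>0$ and $R>0$, and put $\ell(y,u)=\|y\|_Q^2+\|u\|_R^2$. For a horizon $1\le L\le\infty$, a prediction starting from $x(k|k)=x(k)$ has the cost
\[
J(k)=\sum_{i=0}^{L-1}\ell\big(y(k+i|k),u(k+i|k)\big).
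\]

We need two lemmas. The first is the familiar rank-one case of the Schur complement \cite{Boyd}, which amounts to the Cauchy--Schwarz inequality.

\begin{lemma}\label{le-cs}
Let $W>0$ and $c\ge0$. A vector $z$ satisfies $z^\top W^{-1}z\le c$ if and only if $zz^\top\le cW$. For $c>0$, this is also equivalent to $\left[\begin{smallmatrix}-c&z^\top\\ z&-W\end{smallmatrix}\right]\le0$.
\end{lemma}

\begin{proof}
The inequality $zz^\top\le cW$ means that $(v^\top z)^2\le c\|v\|_W^2$ for all $v$. This follows from $z^\top W^{-1}z\le c$ by Cauchy--Schwarz, and implies it on taking $v=W^{-1}z$. The quadratic form of the block matrix at $[t;v]$ has maximum $(v^\top z)^2/c-\|v\|_W^2$ over $t$.
\end{proof}

The second lemma covers both data-dependent LMIs of \cite{HL}. For $W\in\mathbb R^{q\times q}$, $\Gamma\in\mathbb R^{n\times n}$, $S\in\mathbb R^{m\times n}$, and a matrix $H$ with $q+n+m$ rows, set
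\[
\mathcal M(W,\Gamma,S)=\begin{bmatrix}
-W&0&0&0\\
0&\Gamma&S^\top&0\\
0&S&0&S\\
0&0&S^\top&-\Gamma
\end{bmatrix},\qquad
\mathcal N(H)=\diag(HH^\top,0_{n\times n}).
\]

\begin{lemma}\label{le-key}
Let $W>0$, $\Gamma>0$, $S$, $\alpha\ge0$, and $\beta>0$ satisfy
\begin{equation}\label{eq-lmi}
\mathcal M(W,\Gamma,S)-\alpha\mathcal N(H)\le\diag(-\beta I_q,0),
\end{equation}
and let $Z\in\mathbb R^{q\times(n+m)}$ satisfy $[I_q,Z]H=0$. Put $F=S\Gamma^{-1}$, $G=Z[I_n;F]$, and $\rho=1-\beta/\|W\|$. Then $0\le\rho<1$ and
\[
(Gx)^\top W^{-1}(Gx)\le\rho\,x^\top\Gamma^{-1}x\qquad\text{for all }x\in\mathbb R^n.
\]
\end{lemma}

\begin{proof}
Write $Z=[Z_1,Z_2]$, so that $G=Z_1+Z_2F$, and let $E=[I_q,Z_1,Z_2,Z_2F]$. Then $E\mathcal N=0$, and $S=F\Gamma$ gives $E\mathcal M=[-W,\ G\Gamma,\ G\Gamma F^\top,\ 0]$. Multiplying \eqref{eq-lmi} by $E$ on the left and $E^\top$ on the right therefore yields
\[
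G\Gamma G^\top\le W-\beta I_q\le\rho W.
\]
In particular, $\rho\ge0$. With $c=x^\top\Gamma^{-1}x$, Lemma \ref{le-cs} gives $xx^\top\le c\Gamma$. Hence $(Gx)(Gx)^\top\le c\,G\Gamma G^\top\le c\rho W$, which is the claim by Lemma \ref{le-cs}.
\end{proof}

\section{The Data-Driven Synthesis Problem}\label{sc-problem}

From one noise-free experiment on \eqref{eq-sys}, form
\[
U=u_{[0,T-1]},\quad Y=y_{[0,T-1]},\quad X=x_{[0,T-1]},\quad X_+=x_{[1,T]}.
\]
No excitation condition is imposed. The plant belongs to the set
\[
\Sigma=\{(A,B,C,D)\mid X_+=AX+BU,\ Y=CX+DU\}.
\]
Every member of $\Sigma$ satisfies $[I,Z]H=0$, where
\begin{equation}\label{eq-ZH}
Z=\begin{bmatrix}A&B\\ Q^{1/2}C&Q^{1/2}D\\ 0&R^{1/2}\end{bmatrix},\qquad
H=[X_+;\,Q^{1/2}Y;\,R^{1/2}U;\,-X;\,-U].
\end{equation}
The problem posed in \cite{HL} at time $k$ has the variables $\alpha_k\ge0$, $\beta_k>0$, $\eta_k>0$, $S_k$, and $\Gamma_k>0$. With $W_k=\diag(\Gamma_k,I_{p+m})$, it reads
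\begin{subequations}\label{pr}
\begin{align}
\text{minimize}\quad&\eta_k\\
\text{subject to}\quad&\begin{bmatrix}-\eta_k&x(k)^\top\\ x(k)&-\Gamma_k\end{bmatrix}\le0,\label{pr-x}\\
&\mathcal M(W_k,\Gamma_k,S_k)-\alpha_k\mathcal N(H)\le\diag(-\beta_kI_{n+p+m},0).\label{pr-data}
\end{align}
\end{subequations}
To a feasible point we attach
\[
F_k=S_k\Gamma_k^{-1},\qquad V_k(x)=x^\top\Gamma_k^{-1}x,\qquad \rho_k=1-\beta_k/\|W_k\|.
\]

\section{Unconstrained Control Using Input-State-Output Data}\label{sc-unc}

We can now prove the main theorem, \cite[Theorem 1]{HL}.

\begin{theorem}\label{th-main}
Take any feasible point of \eqref{pr}, and let $u(k+i|k)=F_kx(k+i|k)$. Then
\[
J(k)\le V_k(x(k))\le\eta_k
\]
for every system in $\Sigma$ and every horizon $L\le\infty$. Further, $\eta_k$ and $V_k(x(k))$ have the same infimum over the feasible points. Hence the gain $F_k=S_k\Gamma_k^{-1}$ minimizes the bound to whatever accuracy the point solves \eqref{pr}.
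\end{theorem}

\begin{proof}
Fix a system in $\Sigma$ and a state $x$. Let $u=F_kx$, $x_+=Ax+Bu$, and $y=Cx+Du$. By \eqref{eq-ZH}, $Z[I;F_k]x=[x_+;Q^{1/2}y;R^{1/2}u]$. So Lemma \ref{le-key}, applied to \eqref{pr-data}, states that
\begin{equation}\label{eq-step}
V_k(x_+)+\ell(y,u)\le\rho_kV_k(x)\le V_k(x).
\end{equation}
Summation along the prediction gives $J(k)\le V_k(x(k))$. By Lemma \ref{le-cs}, \eqref{pr-x} means $V_k(x(k))\le\eta_k$. Since $\eta_k$ does not occur in \eqref{pr-data}, the two infima agree.
\end{proof}

The proof in \cite{HL} also indicates that \eqref{pr-data} misses no quadratic function that decreases by strictly more than the stage cost. None of our theorems depends on this converse. We include it because it shows that the minimization in Theorem \ref{th-main} ranges over all such functions, and because it shortens Section \ref{sc-case}. The argument adapts \cite[Lemma 15]{Informativity} and \cite[Theorem 1]{Finsler}.

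\begin{proposition}\label{pp-conv}
Let $\Gamma>0$, $V(x)=x^\top\Gamma^{-1}x$, and $W=\diag(\Gamma,I_{p+m})$. Suppose that $u=Fx$ gives $V(x_+)+\ell(y,u)<V(x)$ for all $x\ne0$ and all systems in $\Sigma$. Then $\Gamma$ and $S=F\Gamma$ satisfy \eqref{pr-data} for some $\alpha\ge0$ and $\beta>0$.
\end{proposition}

\begin{proof}
If $\nu^\top[X;U]=0$, then adding $h\nu^\top$ to $[A,B]$ keeps a system in $\Sigma$ for every $h\in\mathbb R^n$. The hypothesis bounds $A+BF$ on $\Sigma$, so $\nu^\top[I;F]=0$. Hence $[I;F]=[X;U]\Theta$ for some $\Theta$. Fix a system in $\Sigma$ and put $G=Z[I;F]$, so that $H\Theta=[G;-I;-F]$. The hypothesis says $\|W^{-1/2}G\Gamma^{1/2}\|<1$, so $G\Gamma G^\top\le W-2\beta I$ for some $\beta>0$.

For $\xi=[w;a;b;v]$, partitioned like $\mathcal M$, let $e=H^\top[w;a;b]$. Then $a+F^\top b=G^\top w-\Theta^\top e$, and
\begin{align*}
\xi^\top\mathcal M\xi&=-\|w\|_W^2+\|a+F^\top b\|_\Gamma^2-\|v-F^\top b\|_\Gamma^2\\
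&\le-2\beta\|w\|^2-2w^\top G\Gamma\Theta^\top e+\|\Theta^\top e\|_\Gamma^2
\le-\beta\|w\|^2+\alpha\|e\|^2
\end{align*}
with $\alpha=\|G\Gamma\Theta^\top\|^2/\beta+\|\Theta\Gamma\Theta^\top\|$. Since $\|e\|^2=\xi^\top\mathcal N\xi$, this is \eqref{pr-data}.
\end{proof}

The receding horizon controller selects a feasible point at each time and applies $u(k)=F_kx(k)$. The selection needs some care.

\begin{remark}\label{re-min}
In \cite{HL}, the existence of a minimizer is inferred from convexity. In fact, \eqref{pr} never has one. In the variables $\eta$ and $(\bar\alpha,\bar\beta,\bar S,\bar\Gamma)=\eta\,(\alpha,\beta,S,\Gamma)$, its constraints are $x^\top\bar\Gamma^{-1}x\le1$ and
\[
\mathcal M\big(\diag(\bar\Gamma,\eta I),\bar\Gamma,\bar S\big)-\bar\alpha\mathcal N(H)\le\diag(-\bar\beta I,0).
\]
Both still hold after the same small positive number is subtracted from $\eta$ and $\bar\beta$. A statement about exact minimizers of \eqref{pr} is therefore vacuous.
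\end{remark}

We consider two ways to select the points. The first keeps exact minimization and adds, for a fixed $\varepsilon\in(0,1)$, the convex bounds
\begin{equation}\label{eq-box}
\alpha_k\le\varepsilon^{-1},\qquad \varepsilon\le\beta_k\le\varepsilon^{-1},\qquad \|S_k\|\le\varepsilon^{-1},\qquad \varepsilon I\le\Gamma_k\le\varepsilon^{-1}I.
\end{equation}
Each feasible point satisfies \eqref{eq-box} for all small $\varepsilon$. Thus no stronger feasibility assumption is needed, and the optimal value at a given state tends to that of \eqref{pr} as $\varepsilon\to0$.

The second follows the idea of suboptimal predictive control \cite{Scokaert}. It accepts any feasible points with
\begin{equation}\label{eq-desc}
V_{k+1}(x(k+1))\le V_k(x(k+1)),
\end{equation}
which is the only consequence of optimality used in the stability proof of \cite{HL}. Keeping the previous point always meets this test. Under either rule, we assume $x(0)\ne0$ and keep the last point if the state reaches zero, since all signals vanish from then on.

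\begin{theorem}\label{th-loop}
Suppose that \eqref{pr} is feasible at $k=0$, and apply $u(k)=F_kx(k)$ to \eqref{eq-sys}.
\begin{enumerate}[(i)]
\item The point used at time $k$ is feasible at time $k+1$. In particular, \eqref{pr} is feasible at all times.
\item Let $\varepsilon$ be so small that some feasible point at $k=0$ satisfies \eqref{eq-box}. Then \eqref{pr} with \eqref{eq-box} added has a minimizer whenever $x(k)\ne0$, and every choice of minimizers gives
\[
\|x(k)\|\le\varepsilon^{-1}(1-\varepsilon^2)^{k/2}\|x(0)\|.
\]
\item Any feasible points satisfying \eqref{eq-desc} give $\sum_{k\ge0}\ell(y(k),u(k))\le V_0(x(0))$. If, in addition, $(C,A)$ has no unobservable eigenvalue on the unit circle, then
\[
\sum_{k\ge0}\|x(k)\|^2\le c\,\big(\|x(0)\|^2+V_0(x(0))\big),
\]
where $c$ depends only on the plant and the weights. In particular, $x(k)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
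(i) The state enters only through \eqref{pr-x}, and \eqref{eq-step} gives $V_k(x(k+1))\le V_k(x(k))\le\eta_k$.

(ii) By (i), the restricted problem stays feasible. Since $\eta_k\ge\varepsilon\|x(k)\|^2>0$, its sublevel sets are compact, so a minimizer exists. At time $k+1$, the previous point remains feasible with $\eta$ lowered to $V_k(x(k+1))$. Hence the minimizers satisfy \eqref{eq-desc}. As $\rho_k\le1-\varepsilon^2$, \eqref{eq-step} and \eqref{eq-desc} give
\[
\varepsilon\|x(k)\|^2\le V_k(x(k))\le(1-\varepsilon^2)^kV_0(x(0))\le(1-\varepsilon^2)^k\varepsilon^{-1}\|x(0)\|^2.
\]

(iii) The cost bound follows by summing \eqref{eq-step} and \eqref{eq-desc}. For the state bound, suppose first that the same point is used from some time $K$ on. Then all signals decay exponentially by \eqref{eq-step}, and for complex $\zeta$ with $|\zeta|=1$,
\[
\begin{bmatrix}I-\zeta A\\ C\end{bmatrix}\sum_{k\ge0}x(k)\zeta^k
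=\begin{bmatrix}x(0)+\sum_{k\ge0}Bu(k)\zeta^{k+1}\\ \sum_{k\ge0}(y(k)-Du(k))\zeta^k\end{bmatrix}.
\]
By hypothesis, the matrix on the left is injective on the unit circle. Its least singular value there is therefore at least some $\sigma>0$, and Parseval's identity gives
\[
\sigma^2\sum_{k\ge0}\|x(k)\|^2\le\|x(0)\|^2+\sum_{k\ge0}\big(\|Bu(k)\|^2+\|y(k)-Du(k)\|^2\big).
\]
Since $Q>0$ and $R>0$, the last sum is at most a fixed multiple of the total cost, and hence of $V_0(x(0))$. This proves the state bound with $c$ independent of $K$. For a general sequence of points, freezing it at time $K$ preserves \eqref{eq-desc} and the states $x(0),\dots,x(K)$. Now let $K\to\infty$.
\end{proof}

\begin{remark}
The hypothesis on the plant in (iii) holds for all detectable plants, and it also permits unobservable eigenvalues outside the unit circle. It holds automatically when the cost penalizes the whole state, as in \cite{Nguyen,Xie}. The frequency-domain estimate used above is a standard tool of linear-quadratic theory.
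\end{remark}

\section{Constrained Control Using Input-State-Output Data}\label{sc-con}

We next require $\|u\|\le u_{\max}$ and $\|y\|\le y_{\max}$, with positive limits. Let $H_y=[Y;-X;-U]$ and $\Sigma_{C,D}=\{(C,D)\mid Y=CX+DU\}$. The \emph{constrained problem} is \eqref{pr} with two more variables $\tau_k\ge0$, $\kappa_k>0$ and two more constraints,
\begin{subequations}\label{eq-con}
\begin{gather}
\begin{bmatrix}-u_{\max}^2I_m&\eta_kS_k\\ \eta_kS_k^\top&-\eta_k\Gamma_k\end{bmatrix}\le0,\label{eq-u}\\
\mathcal M(y_{\max}^2I_p,\eta_k\Gamma_k,\eta_kS_k)-\eta_k\tau_k\mathcal N(H_y)\le\diag(-\eta_k\kappa_kI_p,0).\label{eq-y}
\end{gather}
\end{subequations}
Taking $\eta_k$ and its products with the other variables as the unknowns gives exactly the LMI problem of \cite[Theorem 3]{HL}. In those unknowns, \eqref{eq-con} does not involve $\eta_k$, so Remark \ref{re-min} applies here too.

\begin{theorem}\label{th-con}
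Theorem \ref{th-main} holds for the constrained problem. Moreover, at every feasible point, the predictions of every system in $\Sigma$ satisfy $\|u(k+i|k)\|\le u_{\max}$ and $\|y(k+i|k)\|\le y_{\max}$ for all $i\ge0$ and all $(C,D)\in\Sigma_{C,D}$.
\end{theorem}

\begin{proof}
Each constraint in \eqref{eq-con} has the form $M_0+\eta_kM_1\le0$, where $M_0\le0$ and $M_1$ do not depend on $\eta_k$. Lowering $\eta_k$ to a smaller positive value thus preserves \eqref{eq-con}, and the proof of Theorem \ref{th-main} applies.

By \eqref{eq-step}, each predicted state $x$ has $V_k(x)\le\eta_k$, that is, $xx^\top\le\eta_k\Gamma_k$. Multiplying \eqref{eq-u} by $[I_m,F_k]$ and its transpose gives the second inequality in
\[
uu^\top\le\eta_kF_k\Gamma_kF_k^\top\le u_{\max}^2I_m,
\]
so $\|u\|\le u_{\max}$. Lemma \ref{le-key}, applied to \eqref{eq-y} with $Z=[C,D]$, gives $\|y\|^2/y_{\max}^2\le V_k(x)/\eta_k\le1$.
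\end{proof}

\begin{theorem}\label{th-conloop}
Theorem \ref{th-loop} holds for the constrained problem, with $\tau_k\le\varepsilon^{-1}$ and $\varepsilon\le\kappa_k\le\varepsilon^{-1}$ added to \eqref{eq-box}. The closed loop respects the input and output limits.
\end{theorem}

\begin{proof}
The constraints \eqref{eq-con} are closed, do not involve the state, and are preserved when $\eta_k$ is lowered. The proof of Theorem \ref{th-loop} therefore applies unchanged. The last claim is the case $i=0$ of Theorem \ref{th-con}.
\end{proof}

\section{Control Using Input-Output Data}\label{sc-io}

Suppose that $D=0$ and that the state is not measured. Following \cite{DePersis,HL}, define
\[
\hat x(k)=[u(k-n);\dots;u(k-1);y(k-n);\dots;y(k-1)],\qquad k\ge n.
\]
By the Cayley--Hamilton theorem, $y(k)$ is a fixed linear function of $\hat x(k)$. Hence $\hat x(k+1)=\hat A\hat x(k)+\hat Bu(k)$ and $y(k)=\hat C\hat x(k)$ for some $\hat A,\hat B,\hat C$. Form the constrained problem with $\hat x$ in place of $x$, using the samples from time $n$ on and $H_y=[Y;-X;0]$. The $m$ zero rows, omitted in \cite{HL}, make the dimensions in \eqref{eq-y} agree.

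\begin{corollary}
Let $D=0$. The conclusions of Theorem \ref{th-con} hold for this problem and all $(\hat A,\hat B,\hat C)$ consistent with the data. If the problem is feasible at $k=n$, it remains feasible under $u(k)=F_k\hat x(k)$. If the selected points also satisfy \eqref{eq-desc} for $\hat x$, then $u(k)\to0$ and $y(k)\to0$, and $x(k)\to0$ when $(C,A)$ is observable.
\end{corollary}

\begin{proof}
The proofs of the theorems use the data only through $[I,Z]H=0$ and $[I,C,D]H_y=0$. Both identities hold for $(\hat A,\hat B,\hat C,0)$. Under \eqref{eq-desc} the total cost is finite, so $u(k)$, $y(k)$, and $\hat x(k)$ tend to zero. For an observable plant, $x(k)$ is a fixed linear function of $\hat x(k)$.
\end{proof}

\begin{remark}
The feasibility hypothesis, inherited from \cite{HL}, is restrictive here. A diagonal block of \eqref{pr-data} gives $\Gamma_k\le\alpha_kXX^\top$, so $X$ must have rank $n(m+p)$. But $\hat x(k)$ depends linearly on the $n+nm$ entries of $x(k-n)$ and $u_{[k-n,k-1]}$. Exact feasibility therefore requires $p=1$.
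\end{remark}

\section{Case Study}\label{sc-case}

This section shows that feasibility and accurate minimization alone do not imply convergence. Take
\[
x(k+1)=x(k)+u(k),\qquad y(k)=0,\qquad Q=R=1,
\]
with the data $U=[1,0]$, $X=[0,1]$, $X_+=[1,1]$, and $Y=[0,0]$. The plant is controllable, and it is the only member of $\Sigma$. For any $\Gamma>0$, the gain $F=-1/(1+\Gamma)$ satisfies
\[
(1+F)^2+\Gamma F^2=\frac{\Gamma}{1+\Gamma}<1.
\]
By Proposition \ref{pp-conv}, each such pair satisfies \eqref{pr-data}. So \eqref{pr} is feasible at every state, and its infimum is zero.

The choice $\Gamma_k=2^{k+2}-1$, $F_k=-2^{-k-2}$ satisfies \eqref{eq-desc}, yet
\[
\frac{x(k)}{x(0)}=\prod_{j<k}(1-2^{-j-2})\ge1-\sum_{j\ge0}2^{-j-2}=\frac12.
\]
Thus the hypothesis on the plant in Theorem \ref{th-loop}(iii) cannot be omitted.

In fact, every sufficiently accurate solution of \eqref{pr} fails. At any feasible point, \eqref{eq-step} gives
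\[
\Gamma_ku(k)^2\le x(k)^2-x(k+1)^2\le2|x(k)|\,|u(k)|.
\]
Hence $|u(k)|\le2|x(k)|/\Gamma_k$, and $x(k)^2-x(k+1)^2\le4x(k)^2/\Gamma_k\le4\eta_k$. Since the infimum is zero, $\eta_k$ is the optimality error at time $k$. If these errors sum to less than $x(0)^2/4$, the state stays away from zero. With the bounds \eqref{eq-box} for a fixed small $\varepsilon$, the same plant is exponentially stabilized, by Theorem \ref{th-loop}(ii).

\section{Conclusion}\label{sc-end}

The cost bound, the constraint guarantees, and the recursive feasibility of the scheme of Hu and Liu have been derived from one matrix product and the Cauchy--Schwarz inequality. Since the synthesis problem has no minimizer, stability depends on how its feasible points are selected. It has been proved for all initially feasible plants when the minimization is carried out within fixed bounds, and for any updates that do not worsen the cost bound when no unobservable eigenvalue lies on the unit circle.

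\begin{thebibliography}{99}

\bibitem{Berberich}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower.
Data-driven model predictive control with stability and robustness guarantees.
\emph{IEEE Trans. Automatic Control}, 66(4):1702--1717, 2021.

\bibitem{Boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}.
SIAM, 1994.

\bibitem{Coulson}
J.~Coulson, J.~Lygeros, and F.~D\"orfler.
Data-enabled predictive control: In the shallows of the DeePC.
In \emph{Proc. European Control Conference}, pages 307--312, 2019.

\bibitem{DePersis}
C.~De~Persis and P.~Tesi.
Formulas for data-driven control: Stabilization, optimality, and robustness.
\emph{IEEE Trans. Automatic Control}, 65(3):909--924, 2020.

\bibitem{HL}
K.~Hu and T.~Liu.
Robust data-driven predictive control for unknown linear time-invariant systems.
arXiv:2401.07222, January 2024. All comments and theorem numbers refer to this version.

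\bibitem{Kothare}
M.~V. Kothare, V.~Balakrishnan, and M.~Morari.
Robust constrained model predictive control using linear matrix inequalities.
\emph{Automatica}, 32(10):1361--1379, 1996.

\bibitem{Nguyen}
H.~H. Nguyen, M.~Friedel, and R.~Findeisen.
LMI-based data-driven robust model predictive control.
arXiv:2303.04777, 2023.

\bibitem{Scokaert}
P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings.
Suboptimal model predictive control (feasibility implies stability).
\emph{IEEE Trans. Automatic Control}, 44(3):648--654, 1999.

\bibitem{Finsler}
H.~J. van Waarde and M.~K. Camlibel.
A matrix Finsler's lemma with applications to data-driven control.
In \emph{Proc. IEEE Conference on Decision and Control}, pages 5777--5782, 2021. arXiv:2103.13461.

\bibitem{QMI}
H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman.
Quadratic matrix inequalities with applications to data-based control.
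\emph{SIAM Journal on Control and Optimization}, 61(4):2251--2281, 2023.

\bibitem{Informativity}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel.
Data informativity: A new perspective on data-driven analysis and control.
\emph{IEEE Trans. Automatic Control}, 65(11):4753--4768, 2020.

\bibitem{Wei}
Y.~Wei, W.~Liu, Y.~Xie, F.~Allg\"ower, J.~Sun, and G.~Wang.
Data-driven robust MPC for unknown nonlinear systems via set-membership learning.
arXiv:2606.24316, 2026.

\bibitem{Willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor.
A note on persistency of excitation.
\emph{Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem{Xie}
Y.~Xie, J.~Berberich, and F.~Allg\"ower.
Data-driven min-max MPC for linear systems.
arXiv:2309.17307, 2023.

\bibitem{XieIQC}
Y.~Xie, J.~Berberich, and F.~Allg\"ower.
Data-driven min-max MPC with integral quadratic constraints.
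arXiv:2606.01194, 2026.

\end{thebibliography}

\end{document}
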